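# Memory–Sample Tradeoffs for Adaptive Inverse Reinforcement Learning from Passive Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive inverse reinforcement learning (IRL), an observer watches the noisy gradients of a re-initializing stochastic gradient algorithm and must sample, in real time, from the Gibbs measure of the unknown cost. This paper determines the best accuracy achievable with $n$ observations and memory $m$, up to logarithmic factors, in every fixed dimension $N\ge2$ and at low temperature. For dissipative costs with bounded Hessian and $N\ge6$, the optimal 2-Wasserstein error is $(n\min\{m,n\})^{-4/(N-2)}$. An observer with the small memory of passive Langevin dynamics therefore needs the square of the number of gradients that suffices offline. The lower bound has no logarithmic loss. It holds at every temperature, for strongly convex costs, and for the dependent data produced by the forward learner. A rejection sampler built from near-collisions between observed points attains it.

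## I. Introduction

Suppose an observer watches stochastic gradient descent (SGD) at work on an unknown cost $J:\mathbb R^N\to\mathbb R$, and can keep only a short summary of what has gone by. How accurately can the observer sample from the Gibbs measure
$$\pi_\infty(x)\propto e^{-\beta J(x)}?\tag{1}$$
This paper answers the question for every size of the summary, and so locates the limit of finite-sample guarantees for passive Langevin methods.

### A. Context

*1) Passive Langevin Dynamics:* The forward learner reveals points $\theta_k$ and noisy gradients $g_k$, and occasionally restarts from a density $\pi_0$. The inverse learner has no say in where gradients are evaluated. Krishnamurthy and Yin [2] proposed passive stochastic gradient Langevin dynamics (PSGLD),
$$\alpha_{k+1}=\alpha_k-\epsilon\Big[\tfrac\beta2K_\Delta(\theta_k-\alpha_k)g_k-\nabla\pi_0(\alpha_k)\Big]\pi_0(\alpha_k)+\sqrt\epsilon\,\pi_0(\alpha_k)\zeta_k,\tag{2}$$
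where $K_\Delta$ is a smoothing kernel and $\zeta_k$ is standard Gaussian. Snow and Krishnamurthy [1], building on [3], studied the 2-Wasserstein distance $\mathcal W_2$ between the law of $\alpha_n$ and (1). Their main theorem states a bound of order $n^{-1/2}$, up to logarithms. They raise the question of the best dependence on dimension.

*2) Why Memory?* Recursion (2) runs in real time because it discards each observation after one use. A fair benchmark for it is the best algorithm with comparable storage. We show that this benchmark differs polynomially from the offline one.

### B. Relation to Earlier Bounds

Lower bounds for sampling from stochastic gradients are known when the sampler chooses its query points [5], [6], [7]. In that setting, for strongly log-concave targets and light-tailed noise, $\mathrm{polylog}(1/\delta)$ queries give accuracy $\delta$ [6]. Those bounds therefore cannot detect the polynomial obstruction found here. Rates for sampling from function values are studied in [8]. The recent Malliavin approach to adaptive IRL [4] is asymptotic, and it observes continuous paths with exact gradients and Hessians. None of these works restricts memory.

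Memory–sample tradeoffs are known for learning [9] and testing. The closest to ours are the uniformity testing bounds of Diakonikolas, Gouleakis, Kane and Rao [10], and Dinur's bound on the advantage of a streaming collision detector [11]. Both concern pairwise collisions in discrete streams. Here we must bound polynomially small advantages, for collisions of higher order, along a Markov chain whose trajectory depends on the unknown cost. We know of no earlier result on how memory limits passive Gibbs sampling.

### C. Main Result and Proof Technique

*Main Result (Informal):* For costs with bounded second and $s$-th derivatives, and memory $m\le n$, the optimal error is
$$\max_j\ \big(m\,n^{j-1}\big)^{-sj/(N(j-1)-j)}$$
up to logarithms. The maximum runs over integers $j$ with $N(j-1)>j$. For $N\ge6$ it is attained at $j=2$.

*Proof Technique:* Add bumps of width $h$, height $h^s$ and random sign to the cost. Through the quadratic term of $e^{-\beta J}$ they move Gibbs mass of order $h^{2s}$. To reproduce this shift, a sampler must combine two gradients observed in the same cell of width $h$. With $m$ stored points it sees about $mnh^N$ such pairs, and each carries a signal $h^{2(s-1)}$. It therefore fails when $mnh^{N-2}\ll1$. Collisions of $j$ points give the other terms.

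Proposition 1 makes this count valid for arbitrary algorithms, by bounding mixed derivatives of the output law with respect to the cost. The matching sampler expands $e^{-\beta J}$ over scales and realizes each term by collisions.

### D. Organization

Section II sets up the model. Sections III and IV state the lower and upper bounds. Sections V and VI prove the lower bound from three lemmas and Proposition 1. The Appendix proves these four statements and the upper bound.

## II. Modeling the Forward and Inverse Learners

### A. Assumptions

Fix integers $N,s\ge2$ and constants $0<a<L$, $b\ge0$ and $\beta,\sigma>0$.

**A1** (Cost). The class $\mathcal J_s$ consists of all $J\in C^s(\mathbb R^N)$ with $J(0)=0$ such that, for all $x$,
$$\|D^2J(x)\|\le L,\qquad \|D^sJ(x)\|\le L,\qquad \langle x,\nabla J(x)\rangle\ge a\|x\|^2-b.$$

**A2** (Forward learner). Let $\pi_0=\mathcal N(0,\gamma^2I)$ with $0<\gamma\le1$. Let $0<\eta\le a/(4L^2)$ and $c_{opt}\in[0,\infty]$. Starting from $\theta_1\sim\pi_0$, the forward learner reveals $\theta_k$ and
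$$g_k=\nabla J(\theta_k)+\sigma\xi_k,\qquad \xi_k\overset{iid}\sim\mathcal N(0,I).$$
If $\|g_k\|\ge c_{opt}$, then $\theta_{k+1}=\theta_k-\eta g_k$. Otherwise $\theta_{k+1}$ is a fresh draw from $\pi_0$.

**A3** (Used for the upper bound only). $c_{opt}>0$ and $\beta a\gamma^2\ge2^{10}(N+s)$.

*Discussion of assumptions:* A2 is the re-initializing SGD of [1] with Gaussian noise and restarts. It includes plain SGD ($c_{opt}=0$) and independent evaluation points ($c_{opt}=\infty$).

For $s=2$, A1 is the smooth dissipative class of [1], [3]. The hypotheses of [1] also list global Lipschitz continuity of $J$. No dissipative function on $\mathbb R^N$ has that property, so we omit it, as does [3].

A3 ensures that the restarts cover the tails of $\pi_\infty$. Its constant is not optimized.

Throughout, $C$ denotes a constant that may change from line to line and is independent of $n$, $m$, $J$ and the inverse learner. A1 gives $\|\nabla J(0)\|\le L+b$. Integrating along rays and expanding a square then give
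$$\tfrac a4\|x\|^2-C\le J(x)\le C(1+\|x\|^2),\qquad 
\mathbb E\big[\|\theta_k-\eta g_k\|^2\mid\theta_k\big]\le(1-\eta a)\|\theta_k\|^2+C_1.\tag{3}$$

### B. Inverse Learners with Bounded Memory

An inverse learner has states $M_0,\dots,M_n$ in a standard Borel space, with $M_0$ independent of the data. It draws $M_k$ from a Markov kernel applied to $(M_{k-1},\theta_k,g_k)$. It draws its output $\alpha\in\mathbb R^N$ from a kernel applied to $M_n$. The law of $M_0$ and the kernels may depend on $k$, $n$ and the model parameters, but not on $J$.

The learner has **memory $m$** if, for all $k$ and all $J\in\mathcal J_s$, the mutual information satisfies
$$I\big(M_k;(M_{k-1},\theta_k,g_k)\big)\le m.\tag{4}$$

Every algorithm that stores $m$ bits satisfies (4), whatever its computing time. The definition also covers (2) in exact arithmetic. Bounding the information by the expected Kullback–Leibler divergence of the update from $\mathcal N(0,I)$ shows that PSGLD with $\epsilon\le1$ has memory
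$$C\big(1+\log(1/\epsilon)+\gamma^{-2}\sup_{k,J}\mathbb E\|\alpha_k\|^2\big).$$
This is $O(\log n)$ for fixed $\gamma$, polynomial step sizes and bounded second moments.

As in [1], accuracy refers to the law of the output averaged over the data. Define
$$\delta^*(n,m)=\inf_{\text{memory }m}\ \sup_{J\in\mathcal J_s}\mathcal W_2\big(\mathrm{Law}(\alpha),\pi_\infty\big).$$

## III. Main Result I. Lower Bound for Every Inverse Learner

Put $e_j=N(j-1)-j$ and
$$\rho(n,m)=\max_{j:\,e_j>0}\big((m\wedge n)\,n^{j-1}\big)^{-j/e_j}.\tag{5}$$

**Theorem 1** (Memory–sample lower bound). *Assume A1 and A2, and let $n,m\ge1$. For every inverse learner with memory $m$ there is a $J\in\mathcal J_s$ with $aI\preceq\nabla^2J\preceq LI$ such that*
$$\mathcal W_2\big(\mathrm{Law}(\alpha),\pi_\infty\big)\ge C^{-1}\rho(n,m)^s.$$
*The same bound holds in total variation. The constant $C$ does not depend on $\gamma$ or $c_{opt}$.*

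*Bound Discussion:* Write $m\wedge n=n^\mu$. Then $\rho$ equals $n$ raised to the power $-\min_j j(j-1+\mu)/e_j$. The quantity being minimized is convex in $j$ on $\{e_j>0\}$, so it suffices to compare consecutive values.

- For $N\ge3$, the minimum is at $j=2$ if $\mu\le2-6/N$, and at $j=3$ otherwise.
- For $N=2$, it is at $j=4$.

In particular, $\rho\ge n^{-8}$. The two extremes of $\rho^s$ are as follows.

| Memory | $N=2$ | $N=3$ | $N=4$ | $N=5$ | $N\ge6$ |
|---|---|---|---|---|---|
| $\mu=0$ | $n^{-6s}$ | $n^{-2s}$ | $n^{-s}$ | $n^{-2s/3}$ | $n^{-2s/(N-2)}$ |
| $\mu=1$ | $n^{-8s}$ | $n^{-3s}$ | $n^{-9s/5}$ | $n^{-9s/7}$ | $n^{-4s/(N-2)}$ |

*Remark. Comparison to the bound in [1]:* Take $s=2$ and polylogarithmic memory. A rate $\tilde O(n^{-1/2})$, uniform over $\mathcal J_2$, is then impossible for $N\ge11$. For $N\ge19$ it is impossible with any amount of memory. Both statements allow $\gamma$ to shrink with $n$, as [1] prescribes. Thus the rate stated in [1] cannot hold uniformly over smooth dissipative costs in all dimensions. Conversely, under A3, Theorem 2 improves on the exponent $1/2$ with polylogarithmic memory for $2\le N\le9$.

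## IV. Main Result II. A Sampler that Attains the Bound

### A. Sampling Procedure

The sampler has a batch size $n$ and stores $m\le n$ points. It will use $n\,\mathrm{polylog}\,n$ observations and $m\,\mathrm{polylog}\,n$ bits, and we rescale these parameters at the end. It reads only the first observation of each SGD run, which we call a *pair*. Pairs $(\theta,g)$ are i.i.d. with $\theta\sim\pi_0$. Set
$$\ell=\log n,\quad U=\beta J,\quad r=n^{-1/(8N)},\quad R=\gamma\sqrt{\ell/8},\quad v(x)=\mathbf 1\{\|x\|\le R\}\,e^{-\beta a\|x\|^2/4}.$$

*1) Expansion over Scales:* Fix a smooth $\phi$ supported in the unit ball, with integral one and vanishing moments of degrees $1,\dots,s-1$. Let
$$U_h(x)=\int\phi(y)U(x+hy)\,dy,\qquad d_h=U_h-U_{h/2}.$$
Taylor's theorem gives $|U_h-U|\le Ch^s$ and $|d_h|\le Ch^s$. With $\mathcal D=\{r,r/2,r/4,\dots\}$,
$$e^{U_r-U}=1+\sum_{j\ge1}\frac1{j!}\sum_{\mathbf h\in\mathcal D^j}d_{h_1}\cdots d_{h_j}.\tag{6}$$
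Let $\mathcal H$ be the set of nonempty tuples in (6) with $h_1\cdots h_j\ge\rho$, where $\rho=\rho(n,m)$. Since $\rho\ge n^{-8}$, these tuples have $j\le64N$, and $H:=|\mathcal H|+1\le\ell^C$.

*2) Fine Scales:* Differentiating $U_t$ in $t$ gives
$$d_h(x)=\int\langle\Gamma_h(\theta-x),\nabla U(\theta)\rangle\,d\theta,\qquad \Gamma_h(y)=\int_{h/2}^ht^{-N-1}\phi(y/t)\,y\,dt.$$
The kernel $\Gamma_h$ is supported in the ball $\mathbb B_h$ of radius $h$, and $\beta\|\Gamma_h\|\le C_0h/|\mathbb B_h|$. Define
$$y_h(x;\theta,g)=\frac{\beta\langle\Gamma_h(\theta-x),g\rangle}{\pi_0(\theta)},\qquad 
\bar y_h(x;\theta,g)=\frac{C_0\ell h\,\mathbf 1\{\|\theta-x\|\le h\}}{|\mathbb B_h|\,\pi_0(\theta)}.$$
Then $\mathbb Ey_h=d_h(x)$ and $\mathbb E\bar y_h=C_0\ell h$. Moreover $|y_h|\le\bar y_h$ whenever $\|g\|\le\ell$.

The majorant $\bar y_h$ will make signed weights nonnegative. Its mean does not involve $J$, so its effect can be removed exactly. For that purpose put $\chi_{\mathbf h}=\frac1{j!}\prod_i(C_0\ell h_i)$. For large $n$, $\sum_{\mathcal H}\chi_{\mathbf h}\le e^{2C_0\ell r}-1<1$.

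*3) Coarse Scale:* By (3), for a suitable constant $C_2$ the function
$$f(x)=U_r(x)-U_r(0)-\beta a\|x\|^2/4+C_2$$
lies in $[1,C\ell]$ when $\|x\|\le R$. A batch of $n$ pairs gives the unbiased estimate
$$\hat f(x)=\frac1n\sum_{(\theta,g)}\frac{\beta\langle x,g\rangle}{\pi_0(\theta)}\int_0^1r^{-N}\phi\Big(\frac{\theta-tx}r\Big)dt-\frac{\beta a\|x\|^2}4+C_2.\tag{7}$$

**Algorithm 1** (Collision sampler). Let $B$ be a sufficiently large fixed power of $\ell$. Run $\lceil HB\ell^2\rceil$ trials on fresh pairs. Output the first accepted point, or $0$ if there is none. One trial proceeds as follows.

1. Choose $\mathbf h$ uniformly from $\mathcal H\cup\{\emptyset\}$. If $\mathbf h=\emptyset$, propose a point from the sub-probability density $(1-\sum_{\mathcal H}\chi_{\mathbf h'})v/B$ and go to step 5.
2. Sort the tuple so that $h_1\le\dots\le h_j$. Read $m$ pairs $(\theta_t,g_t)$. Draw *anchors* $X_t$ uniformly from $\theta_t+\mathbb B_{h_1}$.
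3. For $i=2,\dots,j$, read a batch of $n$ pairs. Using running sums, compute
$$Y_t=v(X_t)\,|\mathbb B_{h_1}|\,y_{h_1}(X_t;\theta_t,g_t)\prod_{i=2}^j\Big[\frac1n\sum_{(\theta,g)\in\text{batch }i}y_{h_i}(X_t;\theta,g)\Big].$$
Compute $\bar Y_t$ in the same way from $\bar y$.
4. Put $q_t=(\bar Y_t+Y_t)/(j!\,mB)$. Propose at most one anchor, choosing $X_t$ with probability $q_t^+/\max\{1,\sum_{t'}q_{t'}^+\}$.
5. If nothing was proposed, the trial fails. Given a proposal $x$, draw $P\sim\mathrm{Poisson}(\ell^2)$, and fail if $P>2\ell^2$. Compute $P$ independent copies $\hat f_i$ of (7), each clipped to $[0,\ell^2]$. Accept $x$ with probability $\prod_{i\le P}(1-\hat f_i/\ell^2)$.

Matching a small stored set against a long stream is the idea of the bipartite collision tester of [10]. Truncating by a product of resolutions is familiar from the estimation of nonlinear functionals [15]. Step 5 is the Poisson estimator of [14], also used for sampling in [6], [7].

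### B. Accuracy of Algorithm 1

**Theorem 2** (Matching upper bound). *Assume A1–A3. There is a $C$ such that the following holds for $n\ge C$ and $m\ge\log^Cn$. With rescaled parameters and rounded registers, Algorithm 1 reads $n$ observations, stores at most $m$ bits, and satisfies*
$$\sup_{J\in\mathcal J_s}\mathcal W_2\big(\mathrm{Law}(\alpha),\pi_\infty\big)\le\rho(n,m)^s\log^Cn.$$
*The same bound holds in total variation.*

**Corollary 1.** *Under the conditions of Theorem 2, $\delta^*(n,m)=\tilde\Theta(\rho(n,m)^s)$. For $N\ge6$, up to logarithmic factors, accuracy $\delta$ is attainable exactly when*
$$n\cdot\min\{m,n\}\ge\delta^{-(N-2)/(2s)}.$$

For the class of [1] and $N\ge6$, a learner with polylogarithmic memory thus needs $\tilde\Theta(\delta^{-(N-2)/4})$ gradients. An offline learner needs $\tilde\Theta(\delta^{-(N-2)/8})$.

## V. Preliminaries for Proof of Theorem 1

Constants in Sections V and VI, and in Appendices A and B, are uniform in $\gamma$, $c_{opt}$ and the cell width $h$.

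### A. Smoothing and Selection Bounds

Fix $J\in\mathcal J_s$ and a learner with memory $m\ge1$. Let $\mathcal F_k$ be generated by $M_0,\dots,M_k$, by $g_1,\dots,g_k$, and by $\theta_1,\dots,\theta_{k+1}$. Let $\mathcal F_{-1}$ be trivial and put $\xi_0=0$. Given $\mathcal F_k$, the law of the future depends only on
$$W_k=(M_k,\theta_{k+1}).$$
Let $Q=[1,2]^N$.

**Lemma 1** (One-step smoothing). *There is a constant $\Lambda\ge1$ such that, for all $k\ge0$ and all Borel $E\subset Q$,*
$$\mathbb E\big[(1+\|\xi_k\|)\mathbf 1\{\theta_{k+1}\in E\}\mid\mathcal F_{k-1}\big]\le\Lambda|E|.$$

The next lemma applies the information bound on selection bias of Russo and Zou [13] to the joint state $W_k$.

**Lemma 2** (Selection). *Let $1\le k\le n$. Suppose $\mathcal E(y)$, for $y\in[-1,1]^D$, is $\mathcal F_{k-1}$-measurable and continuous in $y$, with $\sup_y|\mathcal E(y)|$ integrable. If $\mathbb Ee^{\mathcal E(y)}\le1$ for every fixed $y$, then $\mathbb E\,\mathcal E(y(W_k))\le Cm$ for every measurable map $y(\cdot)$. The constant does not depend on $D$.*

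### B. Interpolation of Priors

Consider parameters $\omega=(\omega_{c,i})\in[-1,1]^{D\times j}$, with $j\ge2$. For $0\le t\le1/2$, let $\mathbb E^t$ denote integration against the probability density
$$\prod_{c=1}^D2^{-j}\Big(1+t\prod_{i=1}^j\omega_{c,i}\Big).$$
Write $\partial_c=\partial^j/\partial\omega_{c,1}\cdots\partial\omega_{c,j}$.

**Lemma 3.** *There are weights $w_{c,t}(\omega)\in[0,1]$ with $\mathbb E^tw_{c,t}=3^{-j}$ such that every smooth $F$ satisfies*
$$\mathbb E^{1/2}F-\mathbb E^0F=\int_0^{1/2}\mathbb E^t\Big[\sum_cw_{c,t}\,\partial_cF\Big]dt.$$

It therefore suffices to control derivatives of a single order, at every base point. A similar principle is used for pseudorandom generators in [12].

## VI. Proof of Main Result (Theorem 1)

### A. The Hard Costs

We use a many-bump family, as is customary in nonparametric testing [16], with $j$ nested bumps in each cell.

Fix $j\in\{2,3,4\}$ attaining the maximum in (5). Choose smooth radial functions $u_1,\dots,u_j\ge0$ that are positive at $0$ and supported in $\mathbb B_{1/3}$, with $\|\nabla u_i\|\le1$. Take them to be nested plateaus, so that *their gradients are supported on pairwise disjoint shells*.

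For $1/h\in\mathbb N$, partition $Q$ into $D=h^{-N}$ cubes $Q_c$ with centers $x_c$. Set
$$J_\omega(x)=\frac{a+L}4\|x\|^2+\kappa h^s\sum_{c,i}\omega_{c,i}\,u_i\Big(\frac{x-x_c}h\Big).\tag{8}$$
For a small constant $\kappa>0$ we have $aI\preceq\nabla^2J_\omega\preceq LI$ and $\|D^sJ_\omega\|\le L$. Since $J_\omega$ and $\nabla J_\omega$ vanish at $0$, it follows that $J_\omega\in\mathcal J_s$.

Let $\psi(x)=\min\{1,\mathrm{dist}(x,Q)\}$. Under the cost $J_\omega$, define
$$G(\omega)=\int\psi\,d\pi_\infty,\qquad\Phi(\omega)=\mathbb E_\omega\psi(\alpha).$$
The function $\psi$ is 1-Lipschitz with values in $[0,1]$. Hence $|G-\Phi|$ is a lower bound for both the Wasserstein error and the total variation error.

### B. Response of the Gibbs Measure

Since $\psi$ vanishes on $Q$, the function $G$ is a fixed positive constant divided by $Z(\omega)=\int e^{-\beta J_\omega}$. Also $C^{-1}\le Z\le C$.

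For nonempty $I\subset\{1,\dots,j\}$, the mixed derivative of $Z$ in the variables $(\omega_{c,i})_{i\in I}$ is
$$(-\beta\kappa h^s)^{|I|}\int\prod_{i\in I}u_i\Big(\frac{x-x_c}h\Big)e^{-\beta J_\omega(x)}dx.$$
It has sign $(-1)^{|I|}$ and magnitude of exact order $h^{s|I|+N}$.

By the chain rule, $\partial_c(1/Z)$ equals $-Z^{-2}\partial_cZ$ plus terms containing at least two such derivatives. The latter terms are $O(h^{sj+2N})$. So, for $h$ below a constant and all $\omega$,
$$(-1)^{j+1}\partial_cG\ge C^{-1}h^{sj+N}.\tag{9}$$

### C. Response of the Inverse Learner

Define the scores
$$z_{c,i}(k)=\Big\langle(\nabla u_i)\Big(\frac{\theta_k-x_c}h\Big),\xi_k\Big\rangle.$$
The cost enters the joint law of the data and the memory only through the Gaussian densities of $g_k$ given $\theta_k$. The bump gradients have disjoint supports, so the log-likelihood is a sum of quadratic functions of single coordinates $\omega_{c,i}$. Its derivative in $\omega_{c,i}$ is $(\kappa h^{s-1}/\sigma)\sum_kz_{c,i}(k)$.

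Put $A=\mathbb E[\psi(\alpha)\mid M_n]\in[0,1]$. Gaussian tails justify differentiating under the expectation, which gives
$$\partial_c\Phi(\omega)=\Big(\frac{\kappa h^{s-1}}\sigma\Big)^j\,\mathbb E_\omega\Big[A\prod_{i=1}^j\sum_{k=1}^nz_{c,i}(k)\Big].\tag{10}$$

**Proposition 1** (Collision bound). *For every $\omega$ and every learner with memory $m\ge1$,*
$$\sum_c\Big|\mathbb E_\omega\Big[A\prod_{i=1}^j\sum_{k=1}^nz_{c,i}(k)\Big]\Big|\le C\,(m\wedge n)\,(nh^N)^{j-1}.$$

### D. Choosing the Cell Width

Apply Lemma 3 to $G$ and to $\Phi$. By (9), (10) and Proposition 1,
$$2\sup_\omega|G-\Phi|\ \ge\ h^{sj}\Big(C^{-1}-C\,(m\wedge n)\,n^{j-1}h^{e_j}\Big).$$
Take $1/h=\lceil K((m\wedge n)n^{j-1})^{1/e_j}\rceil$ with $K$ a large constant. Then (9) applies, and the bracket is at least $1/(2C)$. Since $h^j$ is of order $\rho(n,m)$, Theorem 1 follows. ∎

## VII. Conclusion

We determined how observations and memory jointly limit Gibbs sampling from passively observed gradients. The limit is set by the number of near-collisions that the inverse learner can notice. For $N\ge6$ and $m\le n$, the optimal accuracy depends only on the product $nm$.

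The results are for fixed dimension, Gaussian noise and a single pass over the data. The logarithmic factors in Theorem 2 are large, so Algorithm 1 establishes the exponent and is not proposed as a practical method. When A3 fails, Theorem 1 still holds, but we do not claim that it is sharp.

## Appendix

### A. Proofs of Technical Lemmas

Let $\varphi$ denote the standard Gaussian density on $\mathbb R^N$.

**Proof of Lemma 1.** A restart, or the initial draw, contributes at most $(1+\sqrt N)\,|E|\sup_Q\pi_0$. This supremum is bounded uniformly in $\gamma$, because $Q$ stays away from the origin.

Without a restart, $\theta_{k+1}=\theta_k-\eta\nabla J(\theta_k)-\eta\sigma\xi_k$. By a change of variables, this case contributes at most $(\eta\sigma)^{-N}|E|\sup_\xi(1+\|\xi\|)\varphi(\xi)$. ∎

**Proof of Lemma 2.** By (3), $\sup_k\mathbb E\|\theta_k\|^2\le C$. The conditional density of $\theta_{k+1}$ given $\mathcal F_{k-1}$ is at most $\pi_0+C$. Its ratio to the probability density $(\pi_0+\varphi)/2$ is therefore at most $C/\varphi$. Hence
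$$I(\theta_{k+1};\mathcal F_{k-1})\le\mathbb E\log\frac C{\varphi(\theta_{k+1})}\le C.$$
Given $(M_{k-1},\theta_k,g_k)$, the state $M_k$ is independent of $(\mathcal F_{k-1},\theta_{k+1})$. So (4) gives
$$I(M_k;\mathcal F_{k-1}\mid\theta_{k+1})\le I\big(M_k;(\mathcal F_{k-1},g_k,\theta_{k+1})\big)\le m.$$
By the chain rule, $I(W_k;\mathcal F_{k-1})\le Cm$.

Let $\tilde W$ be an independent copy of $W_k$. The Donsker–Varadhan inequality yields
$$\mathbb E\,\mathcal E(y(W_k))\le I(W_k;\mathcal F_{k-1})+\log\mathbb Ee^{\mathcal E(y(\tilde W))}\le Cm.\qquad∎$$

**Proof of Lemma 3.** Differentiate the density in $t$. In the $c$-th resulting term, the factor for cell $c$ becomes $2^{-j}\prod_i\omega_{c,i}$. Integrate by parts in each of these $j$ variables, using
$$\int_{-1}^1xF(x)\,dx=\int_{-1}^1\tfrac12(1-x^2)F'(x)\,dx.$$
This gives the identity with
$$w_{c,t}=\frac{\prod_i\frac12(1-\omega_{c,i}^2)}{1+t\prod_i\omega_{c,i}}\in[0,1],\qquad\mathbb E^tw_{c,t}=2^{-j}(2/3)^j=3^{-j}.\qquad∎$$

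### B. Proof of Proposition 1

Fix $\omega$ and put $p=nh^N$. Given $\mathcal F_{k-1}$, the score $z_{c,i}(k)$ is a centered Gaussian with variance at most $\mathbf 1\{\theta_k\in Q_c\}$. It is bounded in absolute value by $\bar z_c(k):=\|\xi_k\|\mathbf 1\{\theta_k\in Q_c\}$.

**Step 1: A bound that ignores memory.** For $k_1<\dots<k_q$ and $q\le j$,
$$\mathbb E\Big[\prod_{i\le q}\bar z_c(k_i)\,\Big|\,\mathcal F_{k_1-2}\Big]\le Ch^{Nq}.\tag{11}$$
To see this, group the factors by the step $t$ at which $(\xi_t,\theta_{t+1})$ is revealed, and condition backwards. Each step $t=k_i-1$ contributes at most $\Lambda h^N$, by Lemma 1. Each remaining step $t=k_i$ contributes at most $\sqrt N$.

Expand the product in the proposition into a sum over times $(k_1,\dots,k_j)$. Terms with a repeated time vanish, because the shells are disjoint. By (11), the whole expression is at most $CDn^jh^{Nj}=Cnp^{j-1}$.

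It remains to prove the bound $Cmp^{j-1}$. The $j!$ orderings of the times are treated alike, so assume $k_1<\dots<k_j$. By (11) again, any $O(n^{j-1})$ time tuples contribute at most $Cp^{j-1}$ in total, and may be discarded.

**Step 2: What the state retains about single visits.** For $1\le k\le n$, define vectors in $\mathbb R^D$ by
$$S_c(k)=\sum_{t<k}z_{c,1}(t),\qquad V(k)=\mathbb E[S(k)\mid W_k].$$
Write $V=V'+V''$, where $V'$ keeps the coordinates of absolute value at most $2\Lambda p$. We claim that
$$\mathbb E\|V'(k)\|_2^2\le Cpm,\qquad\mathbb E\|V''(k)\|_1\le Cm.\tag{12}$$
A Chernoff bound on a conditional mean vector plays a related role in [10].

Fix $y\in[-1,1]^D$ and put $\tau_t=\sum_cy_c^2\mathbf 1\{\theta_t\in Q_c\}\in[0,1]$. Consider
$$\mathcal E_1(y)=\langle y,S(k)\rangle-\frac12\sum_{t<k}\tau_t,\qquad\mathcal E_2(y)=\sum_{t<k}\tau_t-2\Lambda p\|y\|_2^2.$$
Conditional Gaussianity gives $\mathbb Ee^{\mathcal E_1(y)}\le1$. The variable $\tau_t$ is $\mathcal F_{t-1}$-measurable, and Lemma 1 gives $\mathbb E[e^{\tau_t}\mid\mathcal F_{t-2}]\le1+2\Lambda h^N\|y\|_2^2$. Hence $\mathbb Ee^{\mathcal E_2(y)}\le1$ as well.

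Apply Lemma 2 to each, and add the first bound to half of the second. For any $y=y(W_k)$,
$$\mathbb E\big[\langle y,V(k)\rangle-\Lambda p\|y\|_2^2\big]\le Cm.$$
Choose $y_c$ to be $V_c(k)/(2\Lambda p)$ clipped to $[-1,1]$. The integrand is then at least $\|V'\|_2^2/(4\Lambda p)+\|V''\|_1/2$. This proves (12).

**Step 3: What the state retains about double visits.** Put
$$T_c(k)=\sum_{3\le t<k}S_c(t-2)\,z_{c,2}(t).$$
We claim that, for every $y=y(W_k)\in[-1,1]^D$,
$$\mathbb E\langle y,T(k)\rangle\le Cpm.\tag{13}$$

The conditional mean of $y_c(W_k)z_{c,2}(t)$ given $\mathcal F_{t-2}$ is a function of $W_{t-2}$. So in (13) we may replace $S_c(t-2)$ by $V_c(t-2)$.

By (11) and (12), the part involving $V''$ is at most
$$\sum_tCh^N\,\mathbb E\|V''(t-2)\|_1\le Cpm.$$

For the part involving $V'$, fix $y$ and set
$$X(y)=\sum_{3\le t<k}\sum_cy_cV'_c(t-2)z_{c,2}(t),\qquad\Sigma=\sum_{3\le t<k}\sum_cV'_c(t-2)^2\,\mathbf 1\{\theta_t\in Q_c\}.$$
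The increments of $X(y)$ are conditionally centered Gaussians. Their conditional variances sum to at most $\Sigma$, *which does not depend on $y$*. By Lemma 1 and (12),
$$\mathbb E\Sigma\le n\Lambda h^N\cdot Cpm\le Cp^2m.$$
Lemma 2 applies to $\mathcal E(y)=X(y)/p-\Sigma/(2p^2)$ and gives
$$\mathbb EX(y(W_k))\le Cpm+\mathbb E\Sigma/(2p)\le Cpm.$$
This proves (13). Changing the signs of the coordinates of $y$, we also obtain
$$\sum_c\big|\mathbb E[y_c(W_k)T_c(k)]\big|\le Cpm.\tag{14}$$

**Step 4: Later visits.** Suppose $j=2$. Discard the $O(n)$ tuples with $k_2-k_1\le2$ or $k_2=n$. The remaining terms sum to $T_c(n)$, and (14) with $y_c=A$ completes the proof.

Suppose $j\ge3$. Discard the $O(n^{j-1})$ tuples with $k_2-k_1\le2$ or $k_3-k_2\le2$. The remaining terms with $k_3=k+2$, multiplied by $A$, sum to $T_c(k)F_{c,k}$, where
$$F_{c,k}=A\,z_{c,3}(k+2)\sum_{k+2<k_4<\dots<k_j\le n}\ \prod_{i\ge4}z_{c,i}(k_i).$$
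The last sum is read as $1$ when $j=3$.

The variable $T_c(k)$ is $\mathcal F_k$-measurable. The conditional mean $\mathbb E[F_{c,k}\mid\mathcal F_k]$ is a function of $W_k$, and by (11) it is bounded in absolute value by $Ch^Np^{j-3}$. So (14) gives
$$\sum_c\big|\mathbb E[T_c(k)F_{c,k}]\big|\le Cmh^Np^{j-2}.$$
Summing over the at most $n$ values of $k$ gives $Cmp^{j-1}$. ∎

### C. Proof of Theorem 2

Until the last step, $n$ and $m\le n$ are the working parameters of Section IV-A, and $n$ is large. Call a quantity *negligible* if it is $n^{-\omega(1)}$ uniformly over $\mathcal J_s$. Under $\pi_0$ the gradient $g$ has Gaussian tails. So, outside an event of negligible probability, every pair read has $\|g\|\le\ell$.

We will use the bound
$$1/\pi_0(\theta)\le Ce^{\|x\|^2/\gamma^2}\le Cn^{1/8}\qquad\text{for }\|\theta-x\|\le1,\ \|x\|\le R.\tag{15}$$

**Step 1: The weights are probabilities.** We show that $\frac1m\sum_t\bar Y_t\le\ell^C$, except with negligible probability.

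Let $\lambda_i=nh_i^N$. Let $\nu_{t,i}$ count the points of batch $i$ within distance $h_i$ of $X_t$. By A3, $\beta a/4\ge64N/\gamma^2\ge j/\gamma^2$. By (15), the factor $v(X_t)$ therefore absorbs all $j$ factors $1/\pi_0$, and
$$\bar Y_t\le C\ell^j\,h_1\cdots h_j\prod_{i=2}^j\frac{\nu_{t,i}}{\lambda_i}.\tag{16}$$

Choose $q\ge1$ so that $\lambda_i<1$ for $2\le i\le q$ and $\lambda_i\ge1$ for $i>q$. Let $\mathcal A_1$ be the set of all anchors, and let $\mathcal A_i=\{t\in\mathcal A_{i-1}:\nu_{t,i}>0\}$.

A binomial variable with mean at most $C\lambda$ exceeds $\ell^2\max\{1,\lambda\}$ with negligible probability. The anchors and batch points are independent and have bounded densities. By union bounds, the following all hold except with negligible probability.

- For all $t$ and $i$, $\nu_{t,i}\le\ell^2\max\{1,\lambda_i\}$.
- For $2\le i\le q$, each point of batch $i$ is within $h_i$ of at most $\ell^2$ anchors. This uses $mh_i^N\le\lambda_i<1$.
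- For $2\le i\le q$, at most $\ell^2\max\{1,|\mathcal A_{i-1}|\lambda_i\}$ points of batch $i$ are within $h_i$ of some anchor in $\mathcal A_{i-1}$. Here we condition on the anchors and the earlier batches.

The last two items give $|\mathcal A_i|\le\ell^4\max\{1,|\mathcal A_{i-1}|\lambda_i\}$. By induction, $|\mathcal A_q|\le\ell^{4q}\max\{1,m\lambda_2\cdots\lambda_q\}$.

Only anchors in $\mathcal A_q$ have $\bar Y_t\ne0$. Put $\Pi=h_1\cdots h_q\in[\rho,1]$. Then (16) gives
$$\frac1m\sum_t\bar Y_t\le\ell^C\max\Big\{1,\frac\Pi{m\lambda_2\cdots\lambda_q}\Big\}.$$
Since $h_1\le\Pi^{1/q}$, we have $\lambda_2\cdots\lambda_q\ge n^{q-1}\Pi^{N(q-1)/q}$. Therefore
$$\frac\Pi{m\lambda_2\cdots\lambda_q}\le\frac{\Pi^{-e_q/q}}{mn^{q-1}}\le1.$$
The last inequality is immediate if $e_q\le0$. If $e_q>0$, it follows from $\Pi\ge\rho$ and (5). This proves the claim.

Hence, for $B$ a large enough power of $\ell$, we have $q_t\ge0$ for all $t$ and $\sum_tq_t\le1$, except with negligible probability.

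**Step 2: The law of the proposal.** The variable $\sum_t|q_t|$ has second moment at most $n^C$. By Step 1 and Cauchy–Schwarz, the law of the proposal given $\mathbf h\ne\emptyset$ differs negligibly in total variation from the signed measure $\mathbb E\sum_tq_t\delta_{X_t}$.

Given $\theta_t$, the anchor $X_t$ has density $1/|\mathbb B_{h_1}|$ on a ball that contains the supports of $y_{h_1}(\cdot\,;\theta_t,g_t)$ and $\bar y_{h_1}(\cdot\,;\theta_t,g_t)$. The batches are independent. So this signed measure has density
$$\frac{v(x)}B\Big(\chi_{\mathbf h}+\frac1{j!}\prod_id_{h_i}(x)\Big).$$
When we average over $\mathbf h$, the empty tuple cancels the terms $\chi_{\mathbf h}$. Up to negligible error, the proposal thus has sub-probability density $v\Psi/(HB)$, where $\Psi$ is the right side of (6) with the sum restricted to $\mathcal H$.

To bound the omitted terms, take $\tau=8N\log\ell/\ell$. Then $r^\tau=1/\ell$, so $\sum_{h\in\mathcal D}h^\tau\le2/(\tau\ell)\le1$. Also $\rho^{-\tau}\le\ell^{64N}$. Every omitted tuple has product below $\rho$. Hence
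$$|e^{U_r-U}-\Psi|\le\rho^{s-\tau}\sum_{j\ge1}\frac{C^j}{j!}\Big(\sum_{h\in\mathcal D}h^\tau\Big)^j\le\ell^C\rho^s.\tag{17}$$

**Step 3: Acceptance.** By (15), each summand of (7) is at most $C\ell^2n^{1/4}$ in absolute value when $\|g\|\le\ell$. Removing the summands with $\|g\|>\ell$ changes the mean negligibly. By Hoeffding's inequality, $|\hat f(x)-f(x)|\le1$ except with negligible probability, uniformly over $\|x\|\le R$.

Clipping to $[0,\ell^2]$ therefore changes the mean of $\hat f$ negligibly. The event $P>2\ell^2$ also has negligible probability. By the Poisson generating function, the acceptance probability is $e^{-f(x)}$ up to negligible error.

Combine this with (17) and $|U_r-U|\le C$. Up to negligible total variation, the accepted point of one trial has sub-probability density
$$\frac{v\,\Psi\,e^{-f}}{HB}=\frac{e^{U_r(0)-C_2}}{HB}\,\mathbf 1\{\|x\|\le R\}\,e^{-U(x)}\big(1+O(\ell^C\rho^s)\big).\tag{18}$$
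By (3), its mass is at least $1/(CHB)$. So the probability that all trials fail is negligible. The output law is thus negligibly close in total variation to the normalization $\nu$ of (18). Both laws are supported in $\mathbb B_R$, so they are also negligibly close in $\mathcal W_2$.

**Step 4: Distance to the Gibbs measure.** By (3) and A3,
$$\pi_\infty(\|x\|>R)\le Ce^{-\beta aR^2/8}\le Cn^{-16s}\le C\rho^{2s}.$$
Together with (18), this gives $\chi^2(\nu\|\pi_\infty)\le\ell^C\rho^{2s}$. The total variation bound follows.

For $\mathcal W_2$ we use two published results.

- For $\beta\ge2/a$, the Gibbs measure of a nonnegative, $L$-smooth, $(a,b)$-dissipative cost satisfies a logarithmic Sobolev inequality. The constant depends only on $N,\beta,a,b,L$ and on bounds for the cost and its gradient at $0$ [3, Proposition 3.2 and Appendix B]. By (3), this applies to $J+C$ uniformly over $\mathcal J_s$.
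- Such an inequality implies $\mathcal W_2^2(\nu,\pi_\infty)\le C\,\mathrm{KL}(\nu\|\pi_\infty)$ [17].

Since $\mathrm{KL}\le\chi^2$, we obtain $\mathcal W_2(\nu,\pi_\infty)\le\ell^C\rho^s$.

**Step 5: Memory.** The algorithm holds a bounded number of counters and $O(m)$ real registers. Abort if a pair has $\|g\|>\ell$. Drop the anchors outside $\mathbb B_R$, whose weights vanish. All registers are then bounded by $n^C$. Round them to multiples of $\iota=e^{-\ell^2}$, so that the total storage is $O(m\ell^2)$ bits.

The proposal and acceptance probabilities are $n^C$-Lipschitz in the stored values, except across the spheres $\|X_t\|=R$ and $\|\theta-X_t\|=h_i$. The densities are bounded, so the probability that any point falls within $C\iota$ of such a sphere is negligible. At most $n^C$ roundings occur. The exact and rounded algorithms can therefore be coupled so that, except with negligible probability, the second returns the rounding of the first's output.

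Finally, spread that output uniformly over its grid cube. Rounding and spreading move a point by at most $C\iota$, which preserves the $\mathcal W_2$ bound. Together they form a Markov kernel that changes $\pi_\infty$ by at most $C\iota\int\|\nabla\pi_\infty\|\le C\iota$ in total variation. So the total variation bound is preserved too.

**Step 6: Number of observations.** The algorithm reads at most $n\ell^C$ pairs. It remains to bound the lengths of the SGD runs.

On the ball $\eta a\|\theta\|^2\le2C_1$, the restart probability $p(\theta)$ is at least a constant $p_0>0$. Put $\epsilon_0=p_0/(2C_1)$ and $\mathcal V(\theta)=1+\epsilon_0\|\theta\|^2$. By (3),
$$\mathbb E\big[\mathcal V(\theta-\eta g)\mathbf 1\{\|g\|\ge c_{opt}\}\mid\theta\big]\le\mathcal V(\theta)-p(\theta)-\epsilon_0(\eta a\|\theta\|^2-C_1).$$
The decrease is at least $p_0/2$ inside the ball and at least $\epsilon_0\eta a\|\theta\|^2/2$ outside it. So the right side is at most $(1-1/C)\mathcal V(\theta)$, and run lengths have geometric tails. Except with negligible probability, every run used is shorter than $\ell^2$. Thus $n\ell^C$ observations suffice, and the algorithm outputs $0$ if they run out.

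Now let $(n,m)$ be the budgets in Theorem 2. For a large constant $C'$, use the working parameters
$$n'=\lfloor n/\log^{C'}n\rfloor,\qquad m'=n'\wedge\lfloor m/\log^{C'}n\rfloor.$$
Both budgets are then met. The maximum in (5) is attained at some $j\le4$, so $\rho(n',m')\le\rho(n,m)\log^Cn$. This completes the proof. ∎
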